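# A Short Proof of the Nyström Bound for Uniform Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates a positive semidefinite matrix from a few of its columns. Kumar, Mohri and Talwalkar (2009) bounded the Frobenius error of the rank-$k$ approximation, in expectation and with high probability, when $l$ columns are drawn uniformly without replacement. We give a short, self-contained proof of both bounds. It has two steps: a triangle inequality for a projection, and a moment recursion obtained by swapping one sampled column for an unsampled one. No eigenvalue perturbation theorem or concentration theorem is quoted. The proof also weakens the hypothesis $l\ge 64k/\epsilon^4$ to $l\ge 16/\epsilon^4$. For an $n\times n$ matrix with bounded diagonal, it shows that the expected error exceeds the best rank-$k$ error by $O(n/\sqrt l)$, uniformly over $k\le l$.

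## 1 Introduction

Kernel methods work with matrices that are often too large to store or factor. The Nyström method (Williams and Seeger, 2000) replaces such a matrix by a low-rank approximation built from sampled columns. Drineas and Mahoney (2005) bounded its error for non-uniform sampling with replacement. Kumar et al. (2009, Theorem 3) did so for uniform sampling without replacement, and their theorem is the subject of this paper.

The original proof starts from an inequality of Drineas and Mahoney, which uses eigenvalue perturbation theory to bound the *squared* error by a difference of fourth-degree matrix products. That difference is then reduced to the error of a sampled matrix product. Finally, the mean of this error is bounded entry by entry, and its tail is bounded by a concentration theorem of Cortes et al. (2008). The later variant of Kumar et al. (2012) rests on the same two outside results.

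Other analyses address different statements. Gittens and Mahoney (2016) treat the approximation without rank truncation, and their bounds for uniform sampling depend on coherence. For matrices with bounded diagonal, Mahdavi et al. (2012) improve the additive error from order $n/l^{1/4}$ to order $n/\sqrt l$, assuming an eigengap of order $n$.

We show that the error need not be squared. The triangle inequality bounds the excess Frobenius error directly by twice the error of the sampled product (Lemma 1). The projection formula behind this lemma and its spectral-norm analogue are due to Drineas and Mahoney (2005). Comparing two truncations by the triangle inequality is also a standard device (see, e.g., Achlioptas and McSherry, 2007). The Frobenius inequality itself has not, to our knowledge, been recorded.

To control the sampled product, we apply the moment argument of Chatterjee (2007, Theorem 1.5(iii)) to the Frobenius norm. This is an instance of Stein's method of exchangeable pairs, which Mackey et al. (2014) applied to matrices sampled without replacement. We give the argument in full. A single recursion yields both the mean and the tail, including the finite-population factor $1-l/n$.

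Section 2 fixes notation. Section 3 contains the proof and compares it with the original one, and Section 4 concludes.

## 2 Preliminaries

For matrices, write $\langle M,N\rangle=\operatorname{Tr}(M^\top N)$. Throughout, $\|\cdot\|$ is the associated Frobenius norm. We denote by $M^+$ the pseudo-inverse of $M$, and by $M_k$ a truncation of its singular value decomposition (SVD) to the $k$ leading terms. Ties may be broken arbitrarily. By the Eckart–Young theorem, $M_k$ is a best rank-$k$ approximation: $\|M-M_k\|\le\|M-N\|$ whenever $\operatorname{rank}N\le k$.

Let $G\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), let $d=\max_iG_{ii}$, and let $1\le k\le l\le n$. Given a set $S\subseteq\{1,\dots,n\}$ of size $l$, let $C$ consist of the columns of $G$ indexed by $S$, and let $W$ be the principal submatrix indexed by $S$. The rank-$k$ Nyström approximation and its *excess error* are

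$$
\tilde G_k=CW_k^+C^\top,\qquad \Delta=\|G-\tilde G_k\|-\|G-G_k\|\ \ge 0 .
$$

Let $X=G^{1/2}$ be the symmetric square root, with columns $x_1,\dots,x_n$, and put $V_i=x_ix_i^\top$. Since $XX^\top=X^\top X=G$,

$$
\sum_{i=1}^nV_i=G,\qquad \langle V_i,V_j\rangle=G_{ij}^2. \tag{1}
$$

The sampled version of the product $XX^\top$ and its error are

$$
B=\frac nl\sum_{i\in S}V_i,\qquad Z=B-G .
$$

## 3 Proof of the Nyström Bound

We first bound $\|Z\|$ for a uniformly random $S$ (Section 3.1). We then derive the main theorem from the inequality $\Delta\le2\|Z\|$, which holds for every $S$ (Section 3.2).

### 3.1 Concentration Bound for the Sampled Product

**Theorem 1.** *Let $G$ be SPSD and let $S$ be a uniformly random subset of $\{1,\dots,n\}$ of size $l$. Then*

$$
\mathbb E\|Z\|^2\le\frac{n-l}{l}\sum_{i=1}^nG_{ii}^2. \tag{2}
$$

*Further, let $\sigma=d\sqrt{n(n-l)/l}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

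$$
\|Z\|\le2\sigma\sqrt{\log(2/\delta)}. \tag{3}
$$

*Proof.* If $l=n$ or $G=0$ then $Z=0$, so assume otherwise.

**Random swap.** Given $S$, choose $i\in S$ and $j\notin S$ uniformly and independently. Let $S'$ be $S$ with $i$ replaced by $j$, let $Z'$ be the corresponding error, and put $H=V_i-V_j$. By (1),

$$
Z-Z'=\frac nlH,\qquad \|H\|^2\le G_{ii}^2+G_{jj}^2,\qquad
\mathbb E[H\mid S]=\frac Bn-\frac{G-\frac lnB}{n-l}=\frac{Z}{n-l}. \tag{4}
$$

The pair $(S,S')$ is uniform among ordered pairs of $l$-sets that differ by one swap. Exchanging the two sets shows that $(Z,Z',H)$ and $(Z',Z,-H)$ have the same distribution.

**Moment recursion.** For an integer $p\ge0$, let $f(M)=\|M\|^{2p}M$. Then

$$
\|f(Z)-f(Z')\|\le(2p+1)\,\|Z-Z'\|\,\frac{\|Z\|^{2p}+\|Z'\|^{2p}}2. \tag{5}
$$

For $p=0$, where $f$ is the identity, this is trivial. For $p\ge1$, the product rule shows that the derivative of $f$ at $M$ has operator norm at most $(2p+1)\|M\|^{2p}$. This bound is convex in $M$, so integrating along the segment from $Z'$ to $Z$ gives (5).

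Using (4), (5), and the symmetry in the second and last lines,

$$
\begin{aligned}
\mathbb E\|Z\|^{2p+2}=\mathbb E\langle Z,f(Z)\rangle
&=(n-l)\,\mathbb E\langle H,f(Z)\rangle\\
&=\frac{n-l}{2}\,\mathbb E\langle H,f(Z)-f(Z')\rangle\\
&\le(2p+1)\frac{n(n-l)}{2l}\,\mathbb E\Big[\|H\|^2\,\frac{\|Z\|^{2p}+\|Z'\|^{2p}}2\Big]\\
&=(2p+1)\frac{n(n-l)}{2l}\,\mathbb E\big[\|H\|^2\|Z\|^{2p}\big].
\end{aligned}
$$

**Expectation and tail.** Each of $i$ and $j$ is uniform on $\{1,\dots,n\}$, so $\mathbb E\|H\|^2\le\frac2n\sum_tG_{tt}^2$. The case $p=0$ therefore gives (2).

For general $p$, the bound $\|H\|^2\le2d^2$ gives $\mathbb E\|Z\|^{2p+2}\le(2p+1)\sigma^2\,\mathbb E\|Z\|^{2p}$. By induction $\mathbb E\|Z\|^{2p}\le p!\,(2\sigma^2)^p$, and hence

$$
\mathbb E\exp\Big(\frac{\|Z\|^2}{4\sigma^2}\Big)\le\sum_{p\ge0}2^{-p}=2 .
$$

Markov's inequality gives (3). ∎

### 3.2 Bound for the Nyström Approximation

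Inequalities (6) and (7) below are Theorem 3 of Kumar et al. (2009), where they are stated under the stronger hypothesis $l\ge64k/\epsilon^4$.

**Theorem 2.** *Let $G\in\mathbb R^{n\times n}$ be SPSD, let $1\le k\le l\le n$, and form $\tilde G_k$ from $l$ columns drawn uniformly without replacement. Let $D(l)$ index the $l$ largest diagonal entries of $G$. For $\delta\in(0,1)$, define*

$$
T=\frac nl\sum_{i\in D(l)}G_{ii},\qquad
R=\sqrt{n\sum_{i=1}^nG_{ii}^2},\qquad
\eta=\sqrt{\frac{\log(2/\delta)\,\alpha(l,n-l)}{l}},
$$

*where $\alpha(m,u)=\frac{mu}{m+u-1/2}\cdot\frac1{1-1/(2\max\{m,u\})}$. If $\epsilon>0$ and $l\ge16/\epsilon^4$, then*

$$
\mathbb E\|G-\tilde G_k\|\le\|G-G_k\|+\epsilon\sqrt{TR}, \tag{6}
$$

*and with probability at least $1-\delta$,*

$$
\|G-\tilde G_k\|\le\|G-G_k\|+\epsilon\sqrt{T\big(R+\eta\max_i(nG_{ii})\big)}. \tag{7}
$$

*Moreover, without the hypothesis involving $\epsilon$,*

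$$
\mathbb E\Delta\le\frac{2R}{\sqrt l}
\qquad\text{and}\qquad
\Pr\Big[\Delta\le\frac{4\eta\,nd}{\sqrt l}\Big]\ge1-\delta. \tag{8}
$$

Since $R\le nd$, the bounds (8) immediately give a statement in terms of the largest diagonal entry alone.

**Corollary 1.** *Let $G$, $\tilde G_k$ and $\eta$ be as in Theorem 2, and let $\epsilon>0$. If $l\ge4/\epsilon^2$, then $\mathbb E\Delta\le\epsilon\,nd$. If $l\ge16\eta^2/\epsilon^2$, then $\Delta\le\epsilon\,nd$ with probability at least $1-\delta$.*

*Proof of Theorem 2.* Lemma 1 below gives $\Delta\le2\|Z\|$ and $\Delta\le\operatorname{Tr}G$.

By (2), $\mathbb E\|Z\|\le(\mathbb E\|Z\|^2)^{1/2}\le R/\sqrt l$. Since $\alpha(l,n-l)\ge l(n-l)/n$, the right side of (3) is at most $2\eta\,nd/\sqrt l$. This proves (8).

The mean of the $l$ largest diagonal entries is at least the mean of all of them, so $0\le\Delta\le\operatorname{Tr}G\le T$. The hypothesis on $l$ says that $4/\sqrt l\le\epsilon^2$. Thus (8) gives

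$$
(\mathbb E\Delta)^2\le T\,\mathbb E\Delta\le\epsilon^2\,TR
$$

and, with probability at least $1-\delta$,

$$
\Delta^2\le T\Delta\le\epsilon^2\,T\eta\,nd .
$$

Taking square roots yields (6) and (7). ∎

It remains to prove the lemma.

**Lemma 1.** *For every SPSD matrix $G$, every set $S$ of size $l$ and every $1\le k\le l$,*

$$
\|G-\tilde G_k\|\le\|G-G_k\|+2\|Z\|
\qquad\text{and}\qquad
\|G-\tilde G_k\|\le\operatorname{Tr}G .
$$

*Proof.* Let $Y$ have columns $x_i$, $i\in S$. Then $C=XY$, $W=Y^\top Y$ and $B=\frac nlYY^\top$. Take an SVD $Y=\sum_{t=1}^rs_tu_tw_t^\top$ with $s_1\ge\dots\ge s_r>0$, choosing the eigenvectors $w_t$ of $W$ so that $W_k=\sum_{t\le\min(k,r)}s_t^2w_tw_t^\top$. Then

$$
Q:=I-YW_k^+Y^\top=I-\sum_{t\le\min(k,r)}u_tu_t^\top
$$

is an orthogonal projection. It satisfies $G-\tilde G_k=XQX$. Since $B=\frac nl\sum_ts_t^2u_tu_t^\top$, it also satisfies $QBQ=B-B_k$.

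Apply the identity $\|M^\top M\|=\|MM^\top\|$ to $M=QX$. Projections do not increase the norm, so

$$
\begin{aligned}
\|G-\tilde G_k\|=\|QGQ\|
&\le\|QBQ\|+\|Z\|\\
&=\|B-B_k\|+\|Z\|\\
&\le\|B-G_k\|+\|Z\|\\
&\le\|G-G_k\|+2\|Z\|.
\end{aligned}
$$

The third line holds because $G_k$ has rank at most $k$. Finally, $\|QGQ\|\le\|G\|\le\operatorname{Tr}G$, because the eigenvalues of $G$ are nonnegative. ∎

### 3.3 Analysis of Proof and Bound

In the present notation, the proof of Kumar et al. (2009) begins with the Drineas–Mahoney inequality

$$
\|G-\tilde G_k\|^2\le\|G-G_k\|^2+4\sqrt k\,\|G^2-B^2\| .
$$

A second lemma is then needed to pass from $G^2-B^2$ to $G-B$. Lemma 1 replaces both steps. Its key point is the passage from $XQX$ to $QGQ$, which is linear in $G$ once $Q$ is fixed. Replacing $G$ by $B$ then costs at most $\|Z\|$, and for $B$ the projection $Q$ leaves exactly the optimal residual.

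On the probabilistic side, the recursion of Theorem 1 replaces the entrywise variance calculation, the Lipschitz estimate and the concentration theorem of Cortes et al. (2008). Apart from calculus and elementary inequalities, the whole proof uses only the SVD and the optimality of its truncation.

The shorter route also gives a better rate. For a matrix with unit diagonal, the original theorem gives $\mathbb E\Delta\le n(64k/l)^{1/4}$, whereas (8) gives $\mathbb E\Delta\le2n/\sqrt l$. The rate of Mahdavi et al. (2012) for the excess error therefore holds without an eigengap. Their result also bounds $\|G_k-\tilde G_k\|$, which ours does not.

The order $n/\sqrt l$ cannot be improved in general. Take $k=1$ and $l\ge2$. Let $G$ be block diagonal with two all-ones blocks, of sizes $n_1=\lceil n(1+l^{-1/2})/2\rceil$ and $n_2=n-n_1$. If fewer than $l/2$ sampled indices lie in the first block, then $\tilde G_1$ retains only the second block, so $\Delta=n_1-n_2\ge n/\sqrt l$.

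As $n\to\infty$, the number of sampled indices in the first block converges in distribution to a binomial variable with mean $(l+\sqrt l)/2$ and variance $(l-1)/4$. By the central limit theorem, the probability that this variable is below $l/2$ tends to $\Pr[N(0,1)<-1]>0.15$ as $l\to\infty$. Hence $\mathbb E\Delta\ge0.15\,n/\sqrt l$ for all large $l$ and all $n$ sufficiently large in terms of $l$.

## 4 Conclusion

The Nyström bound of Kumar, Mohri and Talwalkar follows from two elementary facts. The excess Frobenius error is at most twice the error of a sampled matrix product. Under uniform sampling without replacement, the moments of the latter error satisfy a one-step recursion. Together these give both parts of the original theorem under a weaker hypothesis, as well as an $l^{-1/2}$ rate that does not depend on the target rank.
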